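\documentclass[aps,prd,reprint,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Learning Curves of Bayesian Deep Networks Are BQP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An infinitely wide Bayesian neural network is a Gaussian process, which has raised the hope that a quantum computer could train it in time polylogarithmic in the number $n$ of examples. The covariance matrices involved, however, are dense and have condition number of order $n$. We show that when the source of the data is described by circuits, predicting the outcome of training is nevertheless complete for quantum polynomial time. Take a ReLU network of any fixed depth, and binary inputs whose probabilities differ by at most a polynomial factor. We give a quantum algorithm that estimates the test error and the Bayesian evidence to any fixed accuracy in time polynomial in the dimension and in $\log n$. Conversely, deciding whether the test error is below $0.01$ or above $0.99$ is BQP-hard, even when the labels are a parity. The problem is classically easy for polynomial activations, and PSPACE-hard if the input probabilities are unrestricted. For uniform inputs, reproducing the algorithm classically at inverse polynomial accuracy would solve the decisional Diffie--Hellman problem.
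\end{abstract}

\maketitle

\section{Introduction}

In the limit of infinite width, a feedforward network with Gaussian weights is a Gaussian process (GP)~\cite{neal,lee,matthews}. Bayesian training on $n$ examples then becomes a linear system of size $n$. Zhao, Pozas-Kerstjens, Rebentrost and Wittek~\cite{zprw} proposed to solve this system on a quantum computer, using the GP algorithm of Ref.~\cite{zff} and quantum matrix inversion~\cite{hhl}. Their running time can be polylogarithmic in $n$ only under assumptions on the covariance matrix, and for independently drawn data these assumptions fail~\cite{lowe}. Their proposal also comes with no classical lower bound. Inverting a general sparse matrix is BQP-complete~\cite{hhl}, but the matrices of a neural network are far from general: a single elementary function, fixed by the architecture, produces all their entries.

This leaves open whether Bayesian deep learning contains any superpolynomial quantum advantage. In this paper we show that it contains all of quantum computation. The task we study is the prediction of learning curves. Given an input distribution, a labeling rule and a number $n$, how well does the network generalize after $n$ examples, and how large is its evidence? The inputs are strings of $d$ bits. The answer is governed by the activation function and by the ratio $R$ between the largest and the smallest input probability.

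We give a quantum algorithm whose cost is polynomial in $d$, $R$ and $\log n$ (Theorem~\ref{thm:alg}). It also prepares the posterior mean as a quantum state. It needs no quantum random access memory, and it assumes nothing about sparsity, rank or conditioning. Our main result is the converse (Theorem~\ref{thm:bqp}): for the ReLU network of Ref.~\cite{zprw}, at any fixed depth and noise level, the problem with $R\le d$ is BQP-complete. Any quantum computation can be written into the input distribution, in such a way that the network learns a parity if the computation accepts and learns almost nothing if it rejects.

Both hypotheses matter. Polynomial activations make the problem classically easy, and unrestricted $R$ makes it PSPACE-hard (Theorem~\ref{thm:pspace}). Under a standard cryptographic assumption, a superpolynomial advantage remains even for uniform inputs (Theorem~\ref{thm:ddh}).

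\section{Background}

We first collect the properties of wide networks that we use (Section~\ref{sec:gp}), and then compare our results with earlier quantum algorithms (Section~\ref{sec:prior}).

\subsection{Wide networks and their spectra}
\label{sec:gp}

An input $x\in\F^d$ is presented to the network as a vector of signs. We write $|x|$ for its Hamming weight. The covariance function of a fully connected network has the form $K(x,x')=\kappa(t)$, where $t=1-2|x+x'|/d$. With $L\geq1$ hidden ReLU layers, weight variance $\sigma_w^2>0$ and bias variance $\sigma_b^2\ge0$, one has $\kappa=\kappa_L$, where~\cite{cho,lee}
\begin{align}
\kappa_0(t)&=\sigma_b^2+\sigma_w^2t,\notag\\
\kappa_{l+1}(t)&=\sigma_b^2+\frac{\sigma_w^2}{2}\,\kappa_l(1)\,\cJ\!\left(\frac{\kappa_l(t)}{\kappa_l(1)}\right),\label{eq:relu}\\
\cJ(u)&=\frac{\sqrt{1-u^2}+(\pi-\arccos u)\,u}{\pi}.\notag
\end{align}
The likelihood is Gaussian with variance $\sigma^2>0$. All hyperparameters are fixed rational numbers, and implicit constants may depend on them.

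Our proofs use only two properties of $\kappa$. We call $\kappa(t)=\sum_rp_rt^r$ \emph{regular} if $p_r\ge0$, if $\kappa(1)-\kappa(t)=\cO((1-t)^c)$ for some $c>0$, and if its values at rational points can be computed in time polynomial in the number of bits. Setting $t=1-1/k$ shows that
\begin{equation}
\tau_k:=\sum_{r>k}p_r=\cO(k^{-c}).
\end{equation}
A regular $\kappa$ is \emph{rich} if there is an integer $c'$ such that, for every large $k$, some $r\in[k,k^{c'}]$ has $p_r\ge2^{-k^{c'}}$. This is a weak quantitative way of saying that $\kappa$ is not a polynomial.

The kernel in Eq.~\eqref{eq:relu} is rich. Indeed, $\cJ$ is $1$-Lipschitz, with $\cJ(0)=1/\pi$, $\cJ'(0)=1/2$ and $\cJ''(u)=1/(\pi\sqrt{1-u^2})$. Its Taylor coefficients are therefore nonnegative, and of order $r^{-5/2}$ for even $r$. Hence $\kappa_1$ has $p_r\ge e^{-\cO(r)}$ for even $r$, and each coefficient of $\kappa_{l+1}$ is at least $\sigma_w^2/4$ times that of $\kappa_l$. The Gaussian kernel $e^{a(t-1)}$ is rich as well. So is the ReLU neural tangent kernel~\cite{jacot}, which has $c=1/2$ and whose coefficients dominate those of $\kappa_L$.

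Let $\chi_s(x)=(-1)^{s\cdot x}$ and $f=\sum_s\hat f(s)\chi_s$. These characters diagonalize the kernel~\cite{yang}:
\begin{equation}
K(x,x')=\sum_s\lambda_{|s|}\chi_s(x)\chi_s(x').
\end{equation}
Expanding $t^r$ gives $\lambda_{|s|}=\sum_rp_r\pi_r(s)$, where $\pi_r(s)$ is the probability that $r$ random unit vectors of $\F^d$ add up to $s$. Consequently
\begin{equation}
\sum_{|s|>k}\lambda_{|s|}\le\tau_k,\qquad
\frac{p_j}{d^{j}}\le\lambda_j\le\kappa(1)\binom dj^{-1}.
\label{eq:eig}
\end{equation}
We also need the inequality $\lambda_{j+2}\le\lambda_j$ of Ref.~\cite{yang}. It holds because, for $|s|=j$, the numbers $d^r\pi_r(s)/r!$ are the Taylor coefficients of $\sinh^j\cosh^{d-j}$, and $\cosh^2-\sinh^2=1$. Finally, by Fourier inversion $\lambda_j$ is an explicit combination of the $d+1$ values of $K$. It can thus be computed to polynomially many bits in polynomial time.

\subsection{Quantum algorithms for Gaussian processes}
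\label{sec:prior}

The algorithms of Refs.~\cite{zff,zprw} invert the $n\times n$ covariance matrix. Lowe, Kim and Bondesan~\cite{lowe} proved that, for bounded kernels and independent data, its condition number and its number of nonzero entries per row both grow linearly in $n$. They concluded that the existing quantum GP algorithms give no exponential speedup. Zlokapa, Neven and Lloyd~\cite{zlokapa} let the depth grow with $n$ until the tangent kernel matrix is nearly a multiple of the identity. They invoke the hardness of general sparse inversion, but do not prove hardness for those instances.

The closest earlier algorithm is that of Yamasaki \emph{et al.}~\cite{yamasaki}, which also combines a kernel diagonal in the Fourier basis with a density diagonal in the computational basis. Its cost is polynomial in the inverse of the ridge parameter, and it has recently been dequantized~\cite{isogai}. In Bayesian training the ridge is $\sigma^2/n$, which for us may be exponentially small. We remove this dependence by inverting the prior in its own eigenbasis, an instance of the fast-inversion preconditioning of Tong, An, Wiebe and Lin~\cite{tong}. For uniform inputs our algorithm reduces to Fourier sampling, a known way to estimate the low-degree weight of a function (see Ref.~\cite{jain} for the Gaussian analogue).

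Hardness results are known for quantum kernel methods~\cite{liu,jager}, where a hard computation is built into the kernel. Here the kernel is classical and fixed, and each entry is easy to evaluate. To our knowledge, no completeness result was known in this setting.

\section{Quantum Bayesian training without the covariance matrix}

No algorithm can read $n$ examples in polylogarithmic time, so we describe the data by their source. An \emph{instance} consists of integers $n$ and $R$, written in binary, and Boolean circuits computing
\begin{equation}
\omega:\F^d\to[1/R,1],\qquad y:\F^d\to[-1,1].
\end{equation}
Let $Z$ be the uniform average of $\omega$, and let $w=\omega/Z$. The training inputs $x_1,\dots,x_n$ are drawn independently with probabilities $2^{-d}w(x)$, and their labels form the vector $\mathbf y=(y(x_i))_i$. We write $\langle f,g\rangle_w=2^{-d}\sum_xw(x)f(x)g(x)$, with norm $\|\cdot\|_w$.

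Let $\mathbf K=(K(x_i,x_j))_{ij}$ and $\mathbf k_x=(K(x,x_i))_i$. The posterior mean and covariance are
\begin{align}
\bar f(x)&=\mathbf k_x^T(\mathbf K+\sigma^2I)^{-1}\mathbf y,\\
C(x,x')&=K(x,x')-\mathbf k_x^T(\mathbf K+\sigma^2I)^{-1}\mathbf k_{x'}.
\end{align}
We want the test error and the negative log evidence per example,
\begin{equation}
\cE=\E\|\bar f-y\|_w^2,\quad
\cF=-\frac1n\,\E\log\mathcal N(\mathbf y;0,\mathbf K+\sigma^2I),
\end{equation}
where $\E$ averages over the training set.

The algorithm has two steps. We first show that $\bar f$ is close to a function $f^\star$ that does not depend on the training set. We then write $f^\star$ as a short series of operators, each diagonal in either the computational or the Fourier basis.

\subsection{Averaging over the training set}

Let $\|f\|_K^2=\sum_s\hat f(s)^2/\lambda_{|s|}$, where $\hat f(s)$ must vanish if $\lambda_{|s|}=0$. The posterior mean minimizes~\cite{rw}
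\begin{equation}
\hat\cL(f)=\frac1n\sum_i\big(f(x_i)-y(x_i)\big)^2+\frac{\sigma^2}{n}\|f\|_K^2,
\end{equation}
and $\hat\cL(\bar f)=\sigma^2\mathbf y^T(\mathbf K+\sigma^2I)^{-1}\mathbf y/n$. Let $f^\star$ minimize
\begin{equation}
\cL(f)=\|f-y\|_w^2+\frac{\sigma^2}{n}\|f\|_K^2 .
\end{equation}
Both minima are at most $1$, as $f=0$ shows. Replacing $\bar f$ by $f^\star$ is known as the equivalent-kernel approximation~\cite{rw}. We need an error bound that is uniform in $d$ and $y$, and obtain it by a leave-one-out argument in the style of Ref.~\cite{bousquet}.

\begin{lemma}\label{lem:avg}
Let $\kappa$ be regular, $k\ge1$, and $n\ge[R(d+1)^k]^8$. Put $\gamma=\tau_k+n^{-1/4}$. Then
\begin{align}
\E\|\bar f-f^\star\|_w^2&=\cO(\gamma),\label{eq:avg1}\\
\cE&=\|f^\star-y\|_w^2+\cO(\sqrt\gamma),\label{eq:avg2}\\
\cF&=\frac{\cL(f^\star)}{2\sigma^2}+\frac12\log(2\pi\sigma^2)+\cO(\gamma).\label{eq:avg3}
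\end{align}
\end{lemma}

\begin{proof}
Let $g$ and $C'$ be the posterior mean and covariance given the first $n'=n-1$ examples. We begin by bounding $C'$. Let $\phi_x=(\lambda_{|s|}^{1/2}\chi_s(x))_s$, so that $\|\phi_x\|^2=\kappa(1)$. A Gaussian conditional variance is the least error of a linear predictor, so for all real $a_i$
\begin{equation}
C'(x,x)\le\Big\|\phi_x-\sum_{i\le n'}a_i\phi_{x_i}\Big\|^2+\sigma^2\sum_{i\le n'}a_i^2 .
\end{equation}
Choose $a_i=\sum_{|s|\le k}\chi_s(x+x_i)/(n'w(x_i))$. Since $w\ge1/R$, we have $|a_i|\le n^{1/8}/n'$. The vector $\sum_ia_i\phi_{x_i}$ is a sum of independent terms. Its mean is the truncation of $\phi_x$ to $|s|\le k$, which lies within $\sqrt{\tau_k}$ of $\phi_x$. Its expected distance from the mean is $\cO(n^{-3/8})$. By McDiarmid's inequality, this distance is $\cO(n^{-1/8})$ except with probability $e^{-\sqrt n/4}$. As $d\le n^{1/8}$, a union bound over $x$ shows that with probability $1-\cO(n^{-2})$
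\begin{equation}
|C'(x,x')|\le\sigma^2u\quad\text{for all }x,x',
\label{eq:good}
\end{equation}
where $u=\cO(\gamma)$.

Put $\rho=y-g$. Conditioning on the last example gives
\begin{equation}
y(x)-\bar f(x)=\rho(x)-\frac{C'(x,x_n)\,\rho(x_n)}{\sigma^2+C'(x_n,x_n)}.
\end{equation}
When Eq.~\eqref{eq:good} holds, averaging over $x_n$ yields
\begin{align*}
\E_{x_n}\|y-\bar f\|_w^2&\le(1+u)^2\|\rho\|_w^2,\\
\E_{x_n}\big(y(x_n)-\bar f(x_n)\big)^2&\ge(1+u)^{-2}\|\rho\|_w^2 .
\end{align*}
When it fails, we still have $\bar f(x)^2\le\kappa(1)\|\bar f\|_K^2=\cO(n)$. By symmetry, $\E(y(x_n)-\bar f(x_n))^2$ is the expected training error, which is at most $1$. The expected test error therefore exceeds it by at most $(1+u)^4-1+\cO(1/n)$. In other words,
\begin{equation}
\E\cL(\bar f)-\E\hat\cL(\bar f)=\cO(\gamma).
\end{equation}
On the other hand,
\begin{equation*}
\E\hat\cL(\bar f)\le\E\hat\cL(f^\star)=\cL(f^\star)\le\E\cL(\bar f),
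\end{equation*}
so these numbers agree up to $\cO(\gamma)$. Since $\cL$ is quadratic, $\|\bar f-f^\star\|_w^2\le\cL(\bar f)-\cL(f^\star)$. This proves Eq.~\eqref{eq:avg1}, and Eq.~\eqref{eq:avg2} follows from the triangle inequality.

For Eq.~\eqref{eq:avg3} it remains to bound $\log\det(I+\mathbf K/\sigma^2)$. The frequencies $|s|\le k$ contribute to $\mathbf K$ a matrix of rank at most $n^{1/8}$ and norm at most $n\kappa(1)$. The others contribute a matrix of trace at most $n\tau_k$. For positive semidefinite matrices, $\log\det(I+A+B)\le\log\det(I+A)+\mathrm{tr}\,B$. The log determinant is thus $\cO(n\gamma)$.
\end{proof}

Since $C(x,x)\le C'(x,x)$, the proof also shows that with high probability the posterior variance is $\cO(\gamma)$ at every input.

\subsection{Coherent computation of the posterior mean}

Let $\Omega$ denote multiplication by $\omega$, and define
\begin{equation}
G\chi_s=\frac{n\lambda_{|s|}}{n\lambda_{|s|}+Z\sigma^2}\,\chi_s .
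\end{equation}
However large $n$ is, the eigenvalues of $G$ lie in $[0,1]$.

\begin{lemma}\label{lem:series}
One has $f^\star=\sum_{j\ge0}[G(I-\Omega)]^jG\Omega y$. The terms with $j\ge N$ have total norm at most $Re^{-N/R}$ in $L^2$ of the uniform measure.
\end{lemma}

\begin{proof}
Stationarity of $Z\cL$ in the coefficient $\hat f(s)$ reads
\begin{equation*}
n\lambda_{|s|}\,\widehat{\Omega(f-y)}(s)+Z\sigma^2\hat f(s)=0 ,
\end{equation*}
an equation that also holds when $\lambda_{|s|}=0$. This is the same as $f=G[\Omega y+(I-\Omega)f]$. Both claims follow from $\|G(I-\Omega)\|\le1-1/R$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $\kappa$ be regular. For $0<\epsilon<1$ there is $k_\epsilon=\poly(1/\epsilon)$ such that the following holds for all instances with $n\ge[R(d+1)^{k_\epsilon}]^8$. In time polynomial in $R$, $1/\epsilon$ and the length of its input, a bounded-error quantum algorithm estimates to within $\epsilon$ the quantities $\cE$, $\cF$ and $\E\langle\bar f,g\rangle_w$, for any given circuit $g:\F^d\to[-1,1]$.

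The algorithm also prepares the state proportional to $\sum_x\sqrt{w(x)}\,\tilde f(x)\ket x$, where $\E\|\tilde f-\bar f\|_w^2\le\epsilon^2$, with heralded success probability at least $\|\tilde f\|_w^2/\poly(R,1/\epsilon)$.

If $\kappa$ is a polynomial, the three estimates can be obtained classically in polynomial time.
\end{theorem}

\begin{proof}
Choose $k_\epsilon$ so that the errors in Lemma~\ref{lem:avg} are below $\epsilon^2/10$. Stationarity gives $\cL(f^\star)=\langle y,y-f^\star\rangle_w$. It is therefore enough to prepare $f^\star$, and to estimate its norm and its overlaps with bounded functions.

Let $\delta$ be a small inverse polynomial in $R$ and $1/\epsilon$, and let $N$ be the least power of two above $R\log(R/\delta)$. Estimate $Z\ge1/R$ and $\|y\|_w^2$ by sampling, and compute the $d+1$ eigenvalues of $G$ to within $\delta$, keeping them in $[0,1]$. This requires $\lambda_j$ to $\cO(\log(nR/\delta))$ bits. Let $\tilde f$ be the sum of the first $N$ terms in Lemma~\ref{lem:series}, formed with these eigenvalues. Then $\|\tilde f-f^\star\|_w\le\sqrt R\,(N^2+1)\delta$, which we can make as small as needed.

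Encode a function as $\ket f=2^{-d/2}\sum_xf(x)\ket x$. Multiplication by a computable function with values in $[-1,1]$ is implemented by rotating a fresh ancilla and selecting the outcome zero. The operator $G$ is implemented in the same way between two layers of Hadamard gates. Starting from $\ket+^{\otimes d}$, prepare a uniform superposition of $0\le j<N$. Multiply by $y$, apply $\Omega^{1/2}[G(I-\Omega)]^jG\Omega$ controlled on $j$, and undo the superposition. The component in which all ancillas are zero is $\ket{\sqrt\omega\tilde f}/N$. It occurs with probability $Z\|\tilde f\|_w^2/N^2$. A Hadamard test against the analogous circuit for $\ket{\sqrt\omega g}$, with separate ancillas, gives $Z\langle\tilde f,g\rangle_w/N$. Polynomially many repetitions yield the estimates.

If $\kappa$ has degree $r$, then $G$ vanishes outside the span of the characters with $|s|\le r$. The series then involves only matrices of size at most $(d+1)^r$. The entries needed are Fourier coefficients of $\omega$, $\omega y$ and $\omega g$, which classical sampling estimates to any inverse polynomial accuracy.
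\end{proof}

For fixed $\epsilon$, the estimates need no lower bound on $n$. If the bound fails, then $n=\poly(d,R)$. One can then draw training sets and test points by rejection sampling and run ordinary GP regression, and the sampled quantities are polynomially bounded.

\section{Classical hardness}

From now on $\kappa$ is any fixed rich kernel. A reduction cannot change the prior, and can choose only the data. We proceed in three steps. First, at a suitable sample size the prior acts as a sharp cutoff on the Fourier degree, and a linear encoding of the inputs turns this cutoff into a programmable constraint. Second, weighted regression under this constraint tests whether an exponentially large linear system has a solution. Third, we write computations as such systems.

\subsection{Programming the prior through the data}

\begin{lemma}\label{lem:gap}
Given a large integer $D$, one can compute in time $\poly(D)$ integers $d,k,n$ and an even $\Delta>0$ such that $D^2\le k\le\sqrt d$, $D\Delta\le k$, $d^{D^2/2}\le n\le2^{\sqrt d}$, and
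\begin{equation}
n\lambda_k\ge2^D\sigma^2,\qquad n\lambda_{k+\Delta}\le2^{-D}\sigma^2 .
\label{eq:gap}
\end{equation}
\end{lemma}

\begin{proof}
Put $\ell=D^{2c'}$ and $d=\ell^4$. By richness and Eq.~\eqref{eq:eig}, some $k_0\in[D^2,\ell]$ has $\lambda_{k_0}\ge(2d)^{-\ell}$. Define $k_{i+1}=k_i+2\lfloor k_i/(2D)\rfloor$, and stop as soon as $k_i\ge\ell^2/2$. Each step multiplies $k_i$ by a factor between $1+1/(2D)$ and $2$. There are thus $\cO(D\log\ell)$ steps, and all $k_i$ are at most $\sqrt d$.

As long as no step lowers $\lambda_{k_i}$ by a factor $2^{3D}$, we have $\lambda_{k_i}\ge2^{-\cO(\ell\log\ell)}$. At the last index, however, Eq.~\eqref{eq:eig} gives $\lambda_{k_i}\le\kappa(1)2^{-\ell^2/2}$. So there is a first step $k\to k+\Delta$ with such a drop, and $\lambda_k\ge2^{-\cO(\ell\log\ell)}$. A power of two close to $2^{3D/2}\sigma^2/\lambda_k$ is at most $2^{\sqrt d}$ and satisfies Eq.~\eqref{eq:gap} with a factor of $4$ to spare.

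We can therefore find valid parameters by computing all $\lambda_j$ to $d$ bits and trying every admissible $k$ and $\Delta$ and every power of two $n\le2^{\sqrt d}$. For any valid choice, Eqs.~\eqref{eq:eig} and \eqref{eq:gap} give $n\ge\binom dk\ge d^{k/2}$.
\end{proof}

A \emph{threshold set} of size $N$ is a set
\begin{equation}
\cT=\{s\in\F^m:\ a_1(s)+\dots+a_N(s)\le\theta\},
\end{equation}
where the $a_i$ are affine forms over $\F$, their values are added as integers, and $\theta\in\{0,\dots,N\}$.

We will use the following source of threshold sets. Let $g_1,\dots,g_h$ be affine forms. Among the $2^h$ forms $1+\sum_i\alpha_ig_i$ with $\alpha\in\F^h$, all equal one if $g_1=\dots=g_h=0$, and exactly half equal one otherwise. Hence a sum of $N'$ indicator functions, each defined by at most $h$ affine equations, has sublevel sets that are threshold sets of size $2^hN'$.

\begin{lemma}\label{lem:embed}
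Let $\cT\subseteq\F^m$ be a threshold set of size $N$. Let circuits $\omega_0:\F^m\to[1/R,1]$ and $y_0:\F^m\to\{\pm1\}$ be given, let $w_0$ be $\omega_0$ normalized to mean one, and let $D\ge N+2m+\log_2R$ be large. In time polynomial in $D$ and the circuit sizes, one can construct an instance with the same $R$, with $d\ge D$ and with $n\ge[R(d+1)^D]^8$, such that
\begin{equation}
\cE=\|F^\star-y_0\|_{w_0}^2+\cO(D^{-c/2})
\end{equation}
and $\cL(f^\star)=\cL_0(F^\star)$. Here $F^\star$ minimizes
\begin{equation}
\cL_0(F)=\|F-y_0\|_{w_0}^2+\sum_sq(s)\hat F(s)^2,
\end{equation}
for penalties satisfying $0\le q\le2^{-D}$ on $\cT$ and $2^D\le q\le\infty$ off $\cT$. If $y_0=1$, the labels of the instance are a parity.
\end{lemma}

\begin{proof}
Append the $2m$ forms $s_i$ and $1+s_i$ to the list, and raise $\theta$ by $m$. This does not change $\cT$, and there are at most $D$ forms. Take $d,k,n,\Delta$ from Lemma~\ref{lem:gap}. Define an affine map $s\mapsto\Lambda s+s_0\in\F^d$ by writing the value of each form $\Delta$ times, then $k-\Delta\theta$ ones, and then zeros. This is possible because $D\Delta\le k$ and $2k\le d$. The map is injective, and
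\begin{equation}
|\Lambda s+s_0|=k+\Delta\Big(\sum_ia_i(s)-\theta\Big).
\end{equation}
This weight has the parity of $k$. It is at most $k$ on $\cT$, and at least $k+\Delta$ elsewhere. By Eq.~\eqref{eq:gap} and $\lambda_{j+2}\le\lambda_j$, the penalties $q(s)=\sigma^2/(n\lambda_{|\Lambda s+s_0|})$ obey the stated bounds.

Set $\omega(x)=\omega_0(\Lambda^Tx)$ and $y(x)=\chi_{s_0}(x)\,y_0(\Lambda^Tx)$. Consider the map sending $F$ to $f(x)=\chi_{s_0}(x)F(\Lambda^Tx)$. It takes $\chi_s$ to $\chi_{\Lambda s+s_0}$. Since $\Lambda^T$ is onto, $\|f-y\|_w=\|F-y_0\|_{w_0}$ and $\cL(f)=\cL_0(F)$. The range of the map contains $y$ and is invariant under $\Omega$ and $G$. By Lemma~\ref{lem:series} it contains $f^\star$, which is therefore the image of $F^\star$. Finally, $n\ge d^{D^2/2}\ge[R(d+1)^D]^8$ for large $D$, so Lemma~\ref{lem:avg} applies with $\gamma=\cO(D^{-c})$.
\end{proof}

\subsection{Linear systems as learning problems}

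Below, $\|\cdot\|_2$ is the unnormalized Euclidean norm, and $X^e$ is the shift $(X^e\psi)(z)=\psi(z+e)$. A \emph{convolution system} consists of an explicitly listed operator
\begin{equation}
M=2^{-h}\sum_{t\in\F^h}(-1)^{\eta_t}X^{e_t}
\label{eq:M}
\end{equation}
on functions on $\F^m$, two disjoint row sets $I_0\ne\emptyset$ and $I_1$, a column set $J$, and a power of two $B$. The three subsets of $\F^m$ are given by circuits, and $B$ is written in binary. With $\nu=|I_0|^{1/2}$, we require $2^{1+h+m}\le B^2\nu^2$.

The system is \emph{feasible} if some $\psi$ supported on $J$ satisfies
\begin{equation*}
\|\psi\|_2\le B\nu,\quad (M\psi)|_{I_0}=1,\quad\|(M\psi)|_{I_1}\|_2\le B^{-3}\nu .
\end{equation*}
It is \emph{refuted} if some $\varphi$ supported on $I_0\cup I_1$ satisfies
\begin{equation*}
\|\varphi\|_2\le B\nu,\quad \varphi|_{I_0}=1,\quad\|(M\varphi)|_{J}\|_2\le B^{-3}\nu .
\end{equation*}
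These vectors play the roles of the positive and negative witnesses of a span program~\cite{reichardt}.

\begin{lemma}\label{lem:system}
From a convolution system with $B$ larger than an absolute constant, one can construct in polynomial time an instance with $R=B^8$ and parity labels that has the following property. If the system is feasible, then $\cE$ and $\cL(f^\star)$ are at most $0.01$. If it is refuted, both are at least $0.99$. The dimension $d$ can be made larger than any prescribed polynomial in the input length.
\end{lemma}

\begin{proof}
\emph{Dilation.} On functions of $(j,z)\in\F^h\times\F^m$, let $A$ multiply the character $\chi_t(j)\chi_s(z)$ by $(-1)^{\eta_t+e_t\cdot s}$. Then $A$ is symmetric and $A^2=I$. Write $\psi^\circ=\delta_0\otimes\psi$, where $\delta_0$ is the indicator of zero. Since $\delta_0=2^{-h}\sum_t\chi_t$,
\begin{equation}
(A\psi^\circ)(0,z)=(M\psi)(z).
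\label{eq:dil}
\end{equation}
Add a bit $b$, and regard a function of $(b,j,z)$ as the pair of its restrictions to $b=0$ and $b=1$. Let $V_0$ be the space of pairs $(u,Au)$. It is spanned by the characters whose frequencies $(\beta,t,s)$ satisfy $\beta=\eta_t+e_t\cdot s$, and it is orthogonal to all pairs $(-Au,u)$. Define
\begin{align*}
S_0&=\{(1,0,z):z\in I_0\},\\
S_1&=\{(1,0,z):z\in I_1\}\cup\{(0,j,z):j\ne0\text{ or }z\notin J\}.
\end{align*}
By Eq.~\eqref{eq:dil}, solving the system amounts to finding a function in $V_0$ that is $1$ on $S_0$ and $0$ on $S_1$.

\emph{Amplification.} Add a register $a\in\F^r$, where $P:=2^r=B^4$, and call the resulting cube $Q$. Let $V=V_0\otimes U$, where $U$ is the space of functions of $a$ with mean zero. If $v$ denotes the frequency of $a$, then $V$ is spanned by the characters with
\begin{equation*}
r\sum_{t'}\mathbf 1[t=t',\ \beta\ne\eta_{t'}+e_{t'}\cdot s]+\sum_{i=1}^r\mathbf 1[v_i=0]\le r-1 .
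\end{equation*}
This is a threshold set $\cT$ of polynomial size. Put
\begin{equation}
S=\big(S_0\times\{a\ne0\}\big)\cup\big(S_1\times\{0\}\big).
\end{equation}
Let $\omega_0=1$ on $S$ and $\omega_0=B^{-8}$ elsewhere, let $y_0=1$, and apply Lemma~\ref{lem:embed}. Note that $2^{-D}\le B^{-8}$ and $|Q|\le B^6\nu^2$. The total weight is
\begin{equation}
W:=\sum_{Q}\omega_0=P\nu^2\,[1+\cO(B^{-2})],\qquad W\le|Q|.
\end{equation}

\emph{Feasible case.} Take $F=(\psi^\circ,A\psi^\circ)\otimes(1-P\delta_0)$, which lies in $V$. It has $\|F\|_2^2\le2B^{10}\nu^2$. It equals $1$ on $S_0\times\{a\neq0\}$, and its restriction to $S_1\times\{0\}$ has norm at most $PB^{-3}\nu=B\nu$. Since $|S_1|\le B^2\nu^2$,
\begin{equation*}
\sum_Q\omega_0\,(F-1)^2\le4B^2\nu^2+2B^{-8}\big(\|F\|_2^2+|Q|\big)\le10B^2\nu^2 .
\end{equation*}
The penalty term is at most $2^{-D}\|F\|_2^2/|Q|\le2B^2\nu^2/W$. Hence
\begin{equation}
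\|F^\star-1\|^2_{w_0}\le\cL_0(F^\star)\le\cL_0(F)=\cO(B^{-2}).
\end{equation}

\emph{Refuted case.} Let $\Phi_0=(-A\varphi^\circ,\varphi^\circ)$ and
\begin{equation}
\Phi=\mathbf 1_{S_0}\otimes1-\Phi_0\otimes\delta_0 .
\end{equation}
The first term is orthogonal to $V$ because it is constant in $a$, and the second because $\Phi_0\perp V_0$. From $\|\Phi_0\|_2\le\sqrt2B\nu$ and $2^{1+h+m}\le B^2\nu^2$ we get
\begin{equation*}
\|\Phi\|_2^2\le P\nu^2[1+\cO(B^{-1})],\quad\sum_Q\Phi\ge P\nu^2-\sqrt2B^2\nu^2 .
\end{equation*}
The two terms of $\Phi$ cancel on $S_0\times\{0\}$. The only points outside $S$ where $\Phi$ can be nonzero are thus $(b,j,z,a)=(0,0,z,0)$ with $z\in J$, and there $\Phi=(M\varphi)(z)$. It follows that
\begin{equation}
\sum_Q\frac{\Phi^2}{\omega_0}\le\|\Phi\|_2^2+B^2\nu^2\le P\nu^2[1+\cO(B^{-1})].
\end{equation}
As $\cL_0(F^\star)\le1$, the component of $F^\star$ orthogonal to $V$ has squared Euclidean norm at most $2^{-D}|Q|\le\nu^2$. So $|\sum_Q\Phi F^\star|=\cO(B^2\nu^2)$. The Cauchy--Schwarz inequality now gives
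\begin{align}
P\nu^2[1-\cO(B^{-2})]&\le\sum_Q\Phi\,(1-F^\star)\notag\\
&\le\Big(W\sum_Q\frac{\Phi^2}{\omega_0}\Big)^{1/2}\|F^\star-1\|_{w_0}.
\end{align}
Therefore $\cL_0(F^\star)\ge\|F^\star-1\|^2_{w_0}\ge1-\cO(B^{-1})$. In both cases the claim follows from Lemma~\ref{lem:embed} with $D$ a large enough polynomial.
\end{proof}

Convolution systems include block systems of the following kind. The unknowns are functions $\psi_j$ on $\F^m$. Row block $i$ evaluates $\sum_jL_{ij}\psi_j$ on a set $Z_i$, and each $2L_{ij}$ is a signed sum of shifts. Encode the indices $i$ and $j$ as bit strings, and put
\begin{equation}
M=2^{1-h}\sum_{i,j}X^{(i,j)}\otimes L_{ij}.
\label{eq:block}
\end{equation}
We bring the number of signed shifts up to a power of two, $2^h$, by adding terms with an unused row index. The entry of $M$ in row $(i,0,z)$ and column $(0,j,z')$ is $2^{1-h}L_{ij}(z,z')$. Up to this factor, the block system is the submatrix of $M$ with rows $\{(i,0,z):z\in Z_i\}$ and columns $J=\{(0,j,z')\}$. Because $M$ is symmetric, $(M\varphi)|_J$ is the transpose of that submatrix applied to $\varphi$.

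\subsection{Polynomial density ratio}

\begin{theorem}\label{thm:bqp}
Fix $\sigma>0$ and a rich kernel, such as that of a ReLU network of any depth $L\ge1$. Given an instance with $R\le d$, the promise problem of deciding whether $\cE\le0.01$ or $\cE\ge0.99$ is BQP-complete under deterministic polynomial-time reductions. Estimating $\cF$ to within $1/(5\sigma^2)$ is also BQP-hard. Both hardness statements hold even when the labels are a parity.
\end{theorem}

\begin{proof}
Membership follows from Theorem~\ref{thm:alg} and the remark after it.

For hardness we use a history-state construction, as in Refs.~\cite{feynman,hhl}. Every problem in BQP is decided by uniform circuits of NOT, Toffoli and Hadamard gates acting on $\ket{0\cdots0}$~\cite{shi}. By repetition, we may assume that the error probability $\xi$ is smaller than any inverse polynomial in the size of the resulting circuit. Prepend Hadamard gates so that the circuit starts from $\ket{+\cdots+}$. Then pair every Hadamard gate with another one on a spare qubit. We obtain real orthogonal gates $U_1,\dots,U_T$ on $m\le\cO(T)$ qubits. Each acts on three qubits and has entries in $\{0,\pm\frac12,\pm1\}$. Let $\Pi$ project onto the rejecting basis states, and consider the equations
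\begin{equation}
\psi_0=1,\qquad\psi_t-U_t\psi_{t-1}=0,\qquad\Pi\psi_T=0 .
\label{eq:history}
\end{equation}

Split the rows of gate $t$ into eight blocks, according to the value $p$ of $z$ on its three qubits. On each block,
\begin{equation*}
(U_t\psi)(z)=\sum_{e\in\F^3}(U_t)_{p,\,p+e}\,\psi(z+e),
\end{equation*}
which is a half-integer combination of shifts. So Eq.~\eqref{eq:history} is a block system. Let $I_0$ consist of the rows of $\psi_0=1$, and $I_1$ of all the others. Then $\nu=2^{m/2}$. There are $\cO(T)$ blocks and $2^h=\cO(T)$ shifts, so a suitable $B=\Theta(T^2)$ meets the size requirement.

Let $\psi_t=U_t\cdots U_1 1$ be the true history, so that $\|\psi_t\|_2=\nu$. If the circuit accepts, the history satisfies all equations except the last, where the residual is at most $\sqrt\xi\,\nu\le B^{-3}\nu$. Multiplying the history by $2^{h-1}$ gives a vector of norm $\cO(T^{3/2})\nu$, and the system is feasible.

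If the circuit rejects, let $\varphi$ equal $1$ on the first rows, $\psi_t$ on the rows of gate $t$, and $-\Pi\psi_T$ on the last rows. Its norm is $\cO(\sqrt T)\nu$. The transposed system gives $\psi_t-U_{t+1}^T\psi_{t+1}=0$ in column block $t<T$. In block $T$ it gives $(I-\Pi)\psi_T$, of norm at most $\sqrt\xi\,\nu$. So the system is refuted.

Lemma~\ref{lem:system} now yields the required instance, and we may take $d\ge B^8=R$. By Eq.~\eqref{eq:avg3}, the values of $\cF$ in the two cases lie in fixed ranges separated by $0.49/\sigma^2-o(1)$.
\end{proof}

For a polynomial kernel the same promise problem is in BPP, by Theorem~\ref{thm:alg}. In particular, truncating the Taylor series of the ReLU kernel at any fixed order removes the advantage. The reduction uses only constraints diagonal in one of two conjugate bases. Such constraints also underlie the QMA$_1$-completeness result of Ma and Natarajan~\cite{ma}.

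\subsection{Unrestricted density ratio}

The cost in Theorem~\ref{thm:alg} is polynomial in $R$. It cannot be made polylogarithmic unless BQP equals PSPACE.

\begin{theorem}\label{thm:pspace}
Without the condition $R\le d$, the promise problem of Theorem~\ref{thm:bqp} is PSPACE-hard.
\end{theorem}

\begin{proof}
Take a halting deterministic polynomial-space machine with start configuration $z_0$ and a unique rejecting configuration $z_1$. Encode configurations cell by cell as strings in $\F^m$, storing the state at the position of the head. Let $i$ specify that position and the contents of the three cells around it, with a nonhalting state. On the set $Z_i$ of valid configurations matching $i$, one step is the shift by a fixed vector $e_i$. The equations
\begin{equation*}
\psi(z_0)=1,\quad\psi(z)-\psi(z+e_i)=0\ \ (z\in Z_i),\quad\psi(z_1)=0
\end{equation*}
form a block system of polynomial size. Its first row is $I_0$, so $\nu=1$.

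Each configuration has at most one successor. Hence each connected component of the undirected configuration graph contains at most one halting configuration. If the machine accepts, the indicator of the component of $z_0$ solves the equations exactly. If it rejects, let $\varphi$ be $1$ on the first row, and $-1$ on the last row and on the rows along the computation path. The transposed system annihilates $\varphi$. All norm and size conditions hold with $B=2^{\cO(m)}$, and Lemma~\ref{lem:system} applies.
\end{proof}

\subsection{Uniform inputs}

So far the computation has been placed in the input distribution. We now fix that distribution to be uniform, and place a hard problem in the labels. Let $\mathbb G=\langle g\rangle$ be a group of known prime order $p$, with unique encodings and efficient multiplication. The decisional Diffie--Hellman (DDH) problem asks, given $(g,g^a,g^b,g^e)$, whether $e=ab$ modulo $p$. In suitable groups it is widely assumed to be classically intractable~\cite{boneh}.

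The proof builds on Kitaev's phase estimation~\cite{kitaev}. The difficulty is that a learning curve reveals only threshold statistics of the measured bits, so the usual classical postprocessing is not available.

\begin{theorem}\label{thm:ddh}
Fix $\sigma>0$ and a rich kernel. Suppose that a classical randomized algorithm estimates $\cE$ with the guarantee of Theorem~\ref{thm:alg} on instances with $R=1$ and labels $\pm1$. Then DDH can be solved in classical randomized polynomial time.
\end{theorem}

\begin{proof}
For $R=1$, the minimizer in Lemma~\ref{lem:embed} has coefficients $\hat y_0(s)/(1+q(s))$, so
\begin{equation}
\cE=\sum_{s\notin\cT}\hat y_0(s)^2+\cO(D^{-c/2}).
\label{eq:uniform}
\end{equation}
Take $D\ge k_\epsilon$ polynomially large. The assumed algorithm then estimates, to any inverse polynomial accuracy, the probability of any threshold set under the distribution $\hat y_0(s)^2$.

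Work in $\Gamma=\mathbb G^4\times\mathbb Z_4$, written multiplicatively. Let $u_1=(g,g^a)$ and $u_2=(g^b,g^e)$ lie in the first two factors, let $u_3$ and $u_4$ be their copies in the next two, and let $u_0$ generate $\mathbb Z_4$. For a uniformly random character $\zeta$ of $\Gamma$, write $\zeta(u_i)=\exp(2\pi\ii\theta_i/p)$ for $1\le i\le4$. If $e=ab$, then $\theta_2=b\theta_1$ and $\theta_4=b\theta_3$. Otherwise the $\theta_i$ are independent and uniform modulo $p$. Hence
\begin{equation}
\mu:=\E_\zeta\cos\frac{2\pi(\theta_1\theta_4-\theta_2\theta_3)}{p}
\end{equation}
equals $1$ in the first case and $p^{-2}$ in the second. It suffices to estimate $\mu$.

Put $\ell=2\lceil\log_2p\rceil$. Form a list $v_1,\dots,v_m$ containing $u_0^2$ once, and $k=\Theta(\log\ell)$ copies each of $u_i^{2^j}$ and $u_0u_i^{2^j}$, for $1\le i\le4$ and $0\le j\le\ell$. Let $y_0(z)=\mathsf h(\prod_lv_l^{z_l})$, where $\mathsf h$ is a uniformly random $\pm1$ parity of the encoding of its argument. Since $\E_{\mathsf h}\mathsf h(u)\mathsf h(u')=\mathbf 1[u=u']=\E_\zeta\zeta(u)\overline{\zeta(u')}$,
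\begin{equation}
\E_{\mathsf h}\,\hat y_0(s)^2=\E_\zeta\prod_l\frac{1+(-1)^{s_l}\,\mathrm{Re}\,\zeta(v_l)}{2}.
\label{eq:kitaev}
\end{equation}
Under this distribution the bits of $s$ are independent given $\zeta$. The bit belonging to $u_0^2$ is a flag, which equals one exactly when $\zeta(u_0)=\pm\ii$. This has probability $1/2$. As Eq.~\eqref{eq:kitaev} is invariant under conjugating $\zeta$, we may then assume $\zeta(u_0)=-\ii$.

The $2k$ bits belonging to $(i,j)$ now estimate the cosine and the sine of $2\pi2^j\theta_i/p$. They determine a rational number $\beta_{ij}\in[0,1)$ with
\begin{equation*}
\beta_{ij}\equiv2^j\theta_i/p+\varepsilon_{ij}\pmod 1,
\end{equation*}
where all $|\varepsilon_{ij}|\le1/8$ with probability $1-\cO(1/\ell)$. Let $c_{i0}=\beta_{i0}$. For $j\ge1$, let $c_{ij}$ be the representative of $\beta_{ij}-2\beta_{i,j-1}$ modulo one in $(-\frac12,\frac12]$. When the errors are small, $c_{ij}=\varepsilon_{ij}-2\varepsilon_{i,j-1}$. The following sum therefore telescopes:
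\begin{equation}
\alpha_i:=\sum_{j=0}^{\ell}2^{-j}c_{ij}\equiv\frac{\theta_i}{p}+2^{-\ell}\varepsilon_{i\ell}\pmod1 .
\end{equation}
Since $|\alpha_i|\le2$, it follows that, modulo one,
\begin{equation}
p(\alpha_1\alpha_4-\alpha_2\alpha_3)\equiv\frac{\theta_1\theta_4-\theta_2\theta_3}{p}+\cO(1/p).
\end{equation}

The left side expands into $2(\ell+1)^2$ terms, each depending on at most $8k$ bits of $s$. Reduce each term modulo one, multiply it by $\ell^3$, and round to an integer. Let $N(s)$ be the sum of these integers, which is at most $N_0=2\ell^3(\ell+1)^2$, and add $N_0+1$ to it if the flag is zero. Under the distribution of Eq.~\eqref{eq:kitaev},
\begin{equation}
\E\Big[\mathbf 1[N\le N_0]\cos\frac{2\pi N}{\ell^3}\Big]=\frac\mu2+\cO(1/\ell).
\label{eq:mu}
\end{equation}
The function $N$ is a sum of $\poly(\ell)$ indicators of subcubes, each fixing $\cO(\log\ell)$ bits. Its sublevel sets are thus threshold sets of polynomial size. By Eq.~\eqref{eq:uniform}, for each $\mathsf h$ we can estimate the whole distribution of $N$, which takes polynomially many values, to within $0.01$ in total variation. Averaging over a constant number of independent choices of $\mathsf h$ estimates Eq.~\eqref{eq:mu} to within $0.1$ with high probability. This decides DDH.
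\end{proof}

\section{Conclusions}

The correspondence between wide networks and Gaussian processes does lead to a superpolynomial quantum advantage, unless BPP equals BQP. The advantage holds for the ordinary ReLU kernel, with independent examples and constant noise, where the covariance matrix is dense and badly conditioned. The cost of our algorithm is set by the unevenness of the input distribution. At polynomial unevenness, predicting whether the network generalizes is exactly as hard as simulating a quantum computer. One hidden layer already suffices for this, while no fixed depth suffices with a polynomial activation.

These results have limits. The algorithm needs circuits for the source of the data, and does not apply to an arbitrary stored dataset. It returns averages and a quantum state, and we make no claim about the prediction at one specified input. Its accuracy improves only as a power of $\log n$, in agreement with the statistical limitations found in Ref.~\cite{ciliberto}. The hardness results concern the worst case, and the reductions have large polynomial overheads.

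Two questions seem especially natural. The first is whether uniform inputs remain hard at constant accuracy under a standard assumption. The second is whether the quantum algorithm extends to networks of finite width, whose posterior is no longer Gaussian.

\begin{thebibliography}{99}
\bibitem{neal} R.~M. Neal, \emph{Bayesian Learning for Neural Networks} (Springer, 1996).
\bibitem{lee} J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington, and J.~Sohl-Dickstein, in \emph{ICLR} (2018), arXiv:1711.00165.
\bibitem{matthews} A.~G. de~G. Matthews, J.~Hron, M.~Rowland, R.~E. Turner, and Z.~Ghahramani, in \emph{ICLR} (2018), arXiv:1804.11271.
\bibitem{zprw} Z.~Zhao, A.~Pozas-Kerstjens, P.~Rebentrost, and P.~Wittek, \emph{Bayesian deep learning on a quantum computer}, Quantum Mach. Intell. \textbf{1}, 41 (2019), arXiv:1806.11463.
\bibitem{zff} Z.~Zhao, J.~K. Fitzsimons, and J.~F. Fitzsimons, Phys. Rev. A \textbf{99}, 052331 (2019), arXiv:1512.03929.
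\bibitem{hhl} A.~W. Harrow, A.~Hassidim, and S.~Lloyd, Phys. Rev. Lett. \textbf{103}, 150502 (2009).
\bibitem{lowe} D.~Lowe, M.~S. Kim, and R.~Bondesan, \emph{Assessing quantum advantage for Gaussian process regression} (2025), arXiv:2505.22502.
\bibitem{cho} Y.~Cho and L.~K. Saul, in \emph{NeurIPS} (2009), p.~342.
\bibitem{jacot} A.~Jacot, F.~Gabriel, and C.~Hongler, in \emph{NeurIPS} (2018), arXiv:1806.07572.
\bibitem{yang} G.~Yang and H.~Salman, \emph{A fine-grained spectral perspective on neural networks} (2019), arXiv:1907.10599.
\bibitem{zlokapa} A.~Zlokapa, H.~Neven, and S.~Lloyd, \emph{A quantum algorithm for training wide and deep classical neural networks} (2021), arXiv:2107.09200.
\bibitem{yamasaki} H.~Yamasaki, S.~Subramanian, S.~Sonoda, and M.~Koashi, in \emph{NeurIPS} (2020), arXiv:2004.10756.
\bibitem{isogai} N.~Isogai, M.~Murao, and H.~Yamasaki (2026), arXiv:2609.10729.
\bibitem{tong} Y.~Tong, D.~An, N.~Wiebe, and L.~Lin, Phys. Rev. A \textbf{104}, 032422 (2021), arXiv:2008.13295.
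\bibitem{jain} S.~Jain, V.~Iyer, R.~D. Somma, N.~Bao, and S.~P. Jordan, \emph{Efficient quantum Hermite transform} (2025), arXiv:2510.04929.
\bibitem{liu} Y.~Liu, S.~Arunachalam, and K.~Temme, Nat. Phys. \textbf{17}, 1013 (2021).
\bibitem{jager} J.~J\"ager and R.~V. Krems, Nat. Commun. \textbf{14}, 576 (2023).
\bibitem{rw} C.~E. Rasmussen and C.~K.~I. Williams, \emph{Gaussian Processes for Machine Learning} (MIT Press, 2006), Secs.~6.2 and 7.1.
\bibitem{bousquet} O.~Bousquet and A.~Elisseeff, J. Mach. Learn. Res. \textbf{2}, 499 (2002).
\bibitem{reichardt} B.~W. Reichardt, in \emph{FOCS} (2009), arXiv:0904.2759.
\bibitem{feynman} R.~P. Feynman, Found. Phys. \textbf{16}, 507 (1986).
\bibitem{shi} Y.~Shi, Quantum Inf. Comput. \textbf{3}, 84 (2003); D.~Aharonov (2003), arXiv:quant-ph/0301040.
\bibitem{ma} H.~Ma and A.~Natarajan, \emph{Two bases suffice for QMA$_1$-completeness}, preprint (2025).
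\bibitem{boneh} D.~Boneh, in \emph{ANTS-III}, Lecture Notes in Computer Science Vol.~1423 (Springer, 1998), p.~48.
\bibitem{kitaev} A.~Y. Kitaev (1995), arXiv:quant-ph/9511026.
\bibitem{ciliberto} C.~Ciliberto, A.~Rocchetto, A.~Rudi, and L.~Wossnig, \emph{Statistical limits of supervised quantum learning} (2020), arXiv:2001.10477.
\end{thebibliography}

\end{document}
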